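# Minimum Occupancy Information: Linear Programming Certificates, Mixing Times, and Tight Inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The occupancy information ratio of Suttle, Koppel, and Liu divides the average cost of a policy by a constant $\kappa$ plus the entropy of its state occupancy measure. Both the admissible range of $\kappa$ and their convergence bound depend on $H_{\min}$, the least occupancy entropy of any policy. We ask how well $H_{\min}$ can be computed from a known model, and show that the answer is set by the mixing time $\tau$. One linear program determines $H_{\min}$ within a factor $2\tau$, and another determines it within an additive error $4\tau\log|\mathcal A|$. Both guarantees are optimal up to constant factors among polynomial-time algorithms, the first under the exponential time hypothesis (ETH) and the second unless P = NP. Without a mixing bound, ETH rules out even distinguishing $H_{\min}\le f(N)$ from $H_{\min}\ge(1-\varepsilon)\log N$ on $N$ states, however slowly $f$ tends to infinity. This holds with two actions and positive transition probabilities. For bounded $f$, the two cases can be distinguished in polynomial time.

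## 1. Introduction

The entropy $H(d_\pi)$ of the state occupancy measure is a standard measure of how well a policy $\pi$ explores a Markov decision process (MDP), and it can be maximized efficiently [11]. Suttle, Koppel, and Liu [19] use it to define the *occupancy information ratio* (OIR), $J(\pi)/(\kappa+H(d_\pi))$. Their theory also involves the opposite extreme, $H_{\min}=\min_\pi H(d_\pi)$. The definition of the OIR requires $\kappa>-H_{\min}$. The largest value of the OIR enters the stepsize and the rate in their Theorem 5.5, and they bound this value through $H_{\min}$. On that basis they suggest that MDPs with large $H_{\min}$ are easier to optimize over. It is natural to ask whether such MDPs can be recognized: *given the model, can one certify that every policy is informative?*

This is a concave minimization problem, so exact solution should be hard. Entropy minimization is NP-hard over transportation polytopes [13]. For minimum entropy set cover [10], which is a one-step decision problem, the optimal additive error in polynomial time is $\log e$ [4]. Recent work on the entropy of the evolving state distribution in MDPs [1] and stochastic games [14] proves hardness of approximation within some positive constant. These results leave open whether $H_{\min}$ can be computed within a few bits, which would suffice for the purposes of [19]. We know of no earlier approximation guarantee for $H_{\min}$, and of no lower bound excluding a large constant error.

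**Main Contributions.** (1) We give linear programs that approximate $H_{\min}$ and the largest OIR within a factor $2\tau$, and $H_{\min}$ within an additive error $4\tau\log|\mathcal A|$ (Theorem 4.1). Neither guarantee depends on the number of states. (2) We show that an additive error $c_0\tau\log|\mathcal A|$ is NP-hard to achieve, for an absolute constant $c_0>0$ (Theorem 5.2). (3) Under ETH, we show that every polynomial-time algorithm has approximation ratio $\Omega(\tau)$ (Theorem 5.7). (4) Under ETH, we show that $H_{\min}\le f(N)$ cannot be distinguished from $H_{\min}\ge(1-\varepsilon)\log N$ in polynomial time for any $f\to\infty$ (Theorem 5.8). For bounded $f$ it can (Proposition 4.2).

The main difficulty lies in (3) and (4). The usual reductions store a random constraint in the state, so even the best policy has large entropy. We need an MDP in which one policy erases almost all of the randomness it sees if a graph has a clique, while otherwise every policy accumulates nearly the maximum possible entropy. Our construction forces consistency by hashing, an idea Marx [15] used for monotone circuit satisfiability (see [9] for recent work on that problem). Bounds of that kind count the elements used and do not by themselves control entropy. We therefore add a sampling step that forces min-entropy, raise its rate with a constant-seed condenser [18, 20], and repeat the procedure in a reused workspace. The use of such pseudorandom objects to enlarge hardness gaps follows [20].

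## 2. Problem Formulation

This section fixes the model and defines the quantities to be computed. Logarithms are to base two.

### 2.1. Markov Decision Processes

Let $(\mathcal S,\mathcal A,p,c)$ be an average-cost MDP with $N=|\mathcal S|\ge2$ states, $|\mathcal A|\ge 2$ actions, and positive costs. It is given as an explicit table of rational numbers. Policies are stationary and may be randomized, and $P_\pi$ is the state transition matrix of $\pi$. We adopt the ergodicity condition of [19].

**Assumption 2.1.** For every policy $\pi$, the matrix $P_\pi$ is irreducible and aperiodic.

Let $d_\pi$ be the stationary distribution of $P_\pi$, let $\lambda_\pi(s,a)=d_\pi(s)\pi(a|s)$, and let $J(\pi)=c^\top\lambda_\pi$. The vectors $\lambda_\pi$ form the polytope

$$
\Lambda=\Big\{\lambda\ge0:\ \sum_{s,a}\lambda_{sa}=1,\quad \sum_a\lambda_{sa}=\sum_{s',a}p(s|s',a)\lambda_{s'a}\ \text{ for all } s\Big\},
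$$

whose vertices correspond to deterministic policies [16, §8.8].

For a stochastic matrix $P$, let $\delta(P)$ be the largest total variation distance between two rows. This coefficient is submultiplicative, and $\|\mu P-\nu P\|_{TV}\le\delta(P)\|\mu-\nu\|_{TV}$. The *mixing time* $\tau$ is the least integer $t\ge1$ such that $\delta(P_\pi^t)\le1/2$ for every $\pi$. It is finite by Assumption 2.1 and compactness.

### 2.2. Minimum Occupancy Information

We study

$$
H_{\min}=\min_\pi H(d_\pi),\qquad M_\kappa=\max_\pi\frac{J(\pi)}{\kappa+H(d_\pi)}\quad(\kappa\ge0).
$$

We have $0<H_{\min}\le\log N$. Since $H(d_\pi)$ is concave in $\lambda_\pi$, a deterministic policy attains $H_{\min}$. The quantity $M_\kappa$ is the constant $M$ of [19, Theorem 5.5] for the class of all policies. When $c\equiv1$, it equals $1/(\kappa+H_{\min})$.

*Remark.* A lower bound on $H_{\min}$, or an upper bound on $M_\kappa$, remains valid for every parameterized policy class. These are the directions needed in [19].

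## 3. Elements of Entropy Minimization

We compare $H(d_\pi)$ with two linear functions of $\lambda_\pi$, one from below and one from above. We will use two standard facts. The first is the contraction inequality of [7]:

$$
D_{KL}(\mu P\,\|\,\nu P)\le\delta(P)\,D_{KL}(\mu\,\|\,\nu). \tag{3.1}
$$

The second follows from Fano's inequality applied to an optimal coupling. If $\mu,\nu$ are distributions on a finite set $\Omega$ with $\|\mu-\nu\|_{TV}\le\xi\le1/2$, and $h_2$ is the binary entropy, then

$$
|H(\mu)-H(\nu)|\le\xi\log|\Omega|+h_2(\xi). \tag{3.2}
$$

### 3.1. Transition Entropy

Let $g(s,a)=H(p(\cdot|s,a))$ and $G(\pi)=g^\top\lambda_\pi$. For a deterministic policy, $G(\pi)$ is the entropy rate of the state process. Its minimization as an average cost is studied in [12].

**Lemma 3.1.** *Every policy satisfies $G(\pi)\le H(d_\pi)$. Every deterministic policy also satisfies $H(d_\pi)\le2\tau G(\pi)$.*

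*Proof.* Run $\pi$ with $s_0\sim d_\pi$. Then $H(d_\pi)=H(s_1)\ge H(s_1|s_0,a_0)=G(\pi)$.

If $\pi$ is deterministic, the chain rule gives $H(s_\tau|s_0)\le H(s_1,\dots,s_\tau|s_0)=\tau G(\pi)$. Let $\mathbf 1_s$ be the point mass at $s$. By (3.1),

$$
I(s_0;s_\tau)=\sum_s d_\pi(s)\,D_{KL}(\mathbf 1_sP_\pi^\tau\,\|\,d_\pi P_\pi^\tau)\le\frac12\sum_s d_\pi(s)\log\frac1{d_\pi(s)}=\frac12H(d_\pi).
$$

Hence $H(d_\pi)=H(s_\tau|s_0)+I(s_0;s_\tau)\le\tau G(\pi)+H(d_\pi)/2$. ∎

### 3.2. Cross-Entropy

Let $\pi_0$ choose actions uniformly, and write $d_0=d_{\pi_0}$. Define

$$
C(\pi)=-\sum_s d_\pi(s)\log d_0(s).
$$

In the terminology of [19], this is the average reward of $\pi$ in the shadow MDP of $\pi_0$. Minimizing it steers toward states that random play already visits often. Biased orientations of graphs [3] are a one-step instance of this idea.

**Lemma 3.2.** *Every policy satisfies $0\le C(\pi)-H(d_\pi)\le4\tau\log|\mathcal A|$.*

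*Proof.* The difference equals $D_{KL}(d_\pi\|d_0)$ and is therefore nonnegative. Entrywise, $P_\pi\le|\mathcal A|P_{\pi_0}$. Thus for every $U\subseteq\mathcal S$ and every integer $j\ge1$,

$$
d_\pi(U)\le (d_0P_\pi^{j\tau})(U)+2^{-j}\le|\mathcal A|^{j\tau}d_0(U)+2^{-j}.
$$

Take $U_j=\{s:d_\pi(s)>2|\mathcal A|^{j\tau}d_0(s)\}$. The first term on the right is at most $d_\pi(U_j)/2$, so $d_\pi(U_j)\le2^{1-j}$.

For $s\sim d_\pi$, put

$$
Z=\frac{\log(d_\pi(s)/d_0(s))-1}{\tau\log|\mathcal A|}.
$$

We have shown that $\Pr[Z>j]\le2^{1-j}$ for $j\ge1$. Hence $\mathbb E Z\le\sum_{j\ge0}\Pr[Z>j]\le3$, and

$$
D_{KL}(d_\pi\|d_0)\le1+3\tau\log|\mathcal A|\le4\tau\log|\mathcal A|. \qquad ∎
$$

## 4. Algorithms

We give two procedures. The first optimizes the linear functions of §3. The second needs no mixing bound and detects policies of bounded entropy.

### 4.1. Linear Programming Certificates

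> **Algorithm 1 (Information certificates).** Input: an MDP and $\kappa\ge0$.
>
> 1. Compute $g$ and $d_0$.
> 2. $G^*\gets\min_{\lambda\in\Lambda}g^\top\lambda$.
> 3. $C^*\gets\min_{\lambda\in\Lambda}-\sum_{s,a}\lambda_{sa}\log d_0(s)$.
> 4. $\widehat M\gets\max_{\lambda\in\Lambda}c^\top\lambda/(\kappa+g^\top\lambda)$.

Line 4 becomes a linear program under the Charnes–Cooper substitution [5]. The logarithms can be evaluated to exponentially small relative error in polynomial time, and we suppress this rounding. The algorithm does not need to know $\tau$.

**Theorem 4.1.** *Under Assumption 2.1, Algorithm 1 runs in polynomial time, and*

$$
G^*\le H_{\min}\le2\tau G^*,\qquad C^*-4\tau\log|\mathcal A|\le H_{\min}\le C^*,\qquad M_\kappa\le\widehat M\le2\tau M_\kappa .
$$

*Proof.* The first part of Lemma 3.1 gives $G^*\le H_{\min}$. The value $G^*$ is attained at a vertex of $\Lambda$, hence by a deterministic policy, so the second part gives $H_{\min}\le2\tau G^*$. In particular $G^*>0$, and line 4 is well defined. Minimizing over $\pi$ in Lemma 3.2 gives the bounds involving $C^*$.

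Since $G(\pi)\le H(d_\pi)$ for all $\pi$, we have $M_\kappa\le\widehat M$. A linear-fractional function with positive denominator attains its maximum at a vertex. The corresponding deterministic policy satisfies $\kappa+H(d_\pi)\le2\tau(\kappa+G(\pi))$, so its OIR is at least $\widehat M/(2\tau)$. ∎

### 4.2. Small-Set Test

> **Algorithm 2 (Small-set test).** Input: an MDP, $h>0$, and $\varepsilon\in(0,1)$.
>
> 1. $K\gets\lceil2^{2h/\varepsilon}\rceil$.
> 2. For each $U\subseteq\mathcal S$ with $|U|\le K$, compute $\max_\pi d_\pi(U)$ by linear programming.
> 3. Accept if one of these values is at least $1-\varepsilon/2$.

**Proposition 4.2.** *Fix $h$ and $\varepsilon$. Algorithm 2 runs in polynomial time and accepts if $H_{\min}\le h$. For all large $N$, it rejects if $H_{\min}\ge\varepsilon\log N$.*

*Proof.* The algorithm solves $O(N^K)$ linear programs. Suppose $H(d_\pi)\le h$. The set $U=\{s:d_\pi(s)\ge2^{-2h/\varepsilon}\}$ has at most $K$ elements, and Markov's inequality for $-\log d_\pi(s)$ gives $d_\pi(U)\ge1-\varepsilon/2$.

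Conversely, suppose $|U|\le K$ and $d_\pi(U)\ge1-\varepsilon/2$. Conditioning on membership in $U$ gives $H(d_\pi)\le1+\log K+(\varepsilon/2)\log N$, which is below $\varepsilon\log N$ for large $N$. ∎

## 5. Hardness Results

We now prove lower bounds matching the guarantees of §4. In §5.1 we convert finite-horizon processes into ergodic MDPs with a prescribed bound on the mixing time. In §5.2 we treat the additive error. The main reduction is in §5.3, and §5.4 derives its consequences.

### 5.1. Layered Processes with Restarts

A *layered process* of depth $T$ is a controlled kernel $p^\circ$ on $N$ states, partitioned into layers $0,\dots,T$. Layer $0$ consists of a single root. Transitions from layer $j<T$ lead to layer $j+1$, and the states of layer $T$ are absorbing. Let $\nu_j^\pi$ be the law of the state after $j$ steps from the root under $\pi$.

For an integer $\bar\tau\ge2$, put $\beta=1/\bar\tau$. The *restarted MDP* has unit costs and kernel

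$$
p(\cdot|s,a)=(1-\beta)\,p^\circ(\cdot|s,a)+\beta\mu,\qquad \mu=\Big(1-\frac1N\Big)\mathbf 1_{\rm root}+\frac1N\,\mathrm{Unif}(\mathcal S).
$$

Define the probability vector $\omega$ by $\omega_j=\beta(1-\beta)^j$ for $j<T$ and $\omega_T=(1-\beta)^T$. Note that $\omega_T\ge1-T/\bar\tau$.

**Lemma 5.1.** *The restarted MDP has positive transition probabilities and mixing time at most $\bar\tau$. Every policy satisfies*

$$
H(d_\pi)=H(\omega)+\sum_{j=0}^T\omega_jH(\nu_j^\pi)+O\Big(\frac{\log N}N\Big), \tag{5.1}
$$

*with an absolute implied constant.*

*Proof.* Every row of $P_\pi$ dominates $\beta\mu>0$. Thus $\delta(P_\pi)\le1-\beta$ and $\delta(P_\pi^{\bar\tau})\le(1-\beta)^{\bar\tau}<1/2$.

Let $Q_\pi$ be the transition matrix of $\pi$ under $p^\circ$. Stationarity gives $d_\pi=\beta\sum_{j\ge0}(1-\beta)^j\mu Q_\pi^j$. Replacing $\mu$ by $\mathbf 1_{\rm root}$ changes this distribution by at most $1/N$ in total variation, and turns it into $\sum_{j\le T}\omega_j\nu_j^\pi$. The components of this mixture have disjoint supports, so (3.2) gives (5.1). ∎

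### 5.2. Optimality of the Additive Error

A *projection game* consists of a bipartite multigraph, label sets $\Sigma$ and $\Sigma'$ for its left and right vertices, and a map $\phi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e=(x,y)$ if $\phi_e$ sends the label of $x$ to the label of $y$. The *value* is the largest fraction of edges satisfied by a labeling.

The PCP theorem [2] and parallel repetition [17] give an absolute constant $\gamma>0$ with the following property. For each fixed integer $r\ge1$, it is NP-hard to distinguish value $1$ from value at most $2^{-\gamma r}$ among games with $|\Sigma|,|\Sigma'|\le8^r$.

The idea of the next proof is that, within one mixing time, the agent can spell out a label of order $\tau\log|\mathcal A|$ bits.

**Theorem 5.2.** *There is an absolute constant $c_0>0$ such that, for all fixed integers $\bar\tau\ge12$ and $A\ge2$, it is NP-hard to approximate $H_{\min}$ within additive error $c_0\bar\tau\log A$. This holds for MDPs with $A$ actions, positive transition probabilities, and $\tau\le\bar\tau$.*

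*Proof.* Put $j=\lfloor\bar\tau/4\rfloor$ and $r=\lfloor(j\log A)/3\rfloor$. Then $r\ge1$, $r\ge(\bar\tau\log A)/48$, and $A^j\ge8^r$. Given a projection game as above, fix a surjection $\mathcal A^j\to\Sigma$ and build the following layered process.

1. From the root, move to a left vertex $x$ drawn with probability proportional to its degree.
2. For $j$ steps, append the chosen action to a word stored in the state along with $x$. The completed word encodes a label $a\in\Sigma$.
3. Draw a uniform edge $e=(x,y)$ at $x$ and move to the state $(y,\psi)$, where $\psi=\phi_e(a)$.

The depth is $T=j+2\le\bar\tau/2$, so $\omega_T\ge1/2$. Form the restarted MDP. It suffices to consider deterministic policies, under which the word is a function of $x$. For these, (5.1) becomes

$$
H(d_\pi)=H_0+\omega_TH(\psi\,|\,y)+o(1),\qquad H_0=H(\omega)+\sum_{i=1}^{T-1}\omega_iH(x)+\omega_TH(y).
$$

The number $H_0$ does not depend on the policy and is efficiently computable. The error term can be made arbitrarily small by taking disjoint copies of the game.

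If the value is $1$, a satisfying labeling makes $\psi$ a function of $y$, so $H_{\min}\le H_0+o(1)$.

Suppose the value is at most $2^{-\gamma r}$. Fix a deterministic policy, and let $p_y$ be the largest conditional probability of a value of $\psi$ given $y$. Label the left vertices as the policy does, and give each $y$ its most likely value of $\psi$. This satisfies a fraction $\mathbb E p_y$ of the edges, so $\mathbb E p_y\le2^{-\gamma r}$. By Jensen's inequality,

$$
H(\psi\,|\,y)\ge\mathbb E[-\log p_y]\ge\gamma r.
$$

Hence $H_{\min}\ge H_0+\gamma\bar\tau(\log A)/96-o(1)$. The theorem follows with $c_0=\gamma/300$. ∎

### 5.3. Absence of Cliques Implies High Entropy

In the preceding reduction $H_0$ grows with the instance, so the two cases have ratio tending to one. We now construct instances without this common term. We use the following explicit condenser; see Zuckerman [20, §5], which builds on [8, 18]. A distribution has *min-entropy* at least $h$ if all its probabilities are at most $2^{-h}$.

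**Lemma 5.3 (Constant-seed condenser).** *For all constants $\sigma,\eta\in(0,1/4]$ there is an integer $D$ with the following property. For all large $w$, there is a map*

$$
\mathrm{Con}:\{0,1\}^w\times[D]\to\{0,1\}^m,\qquad m=\Omega(w),
$$

*computable in time polynomial in $w$. Whenever $X$ has min-entropy at least $\sigma w$ and $\zeta$ is independent and uniform on $[D]$, the law of $\mathrm{Con}(X,\zeta)$ is within total variation $\eta$ of a law with min-entropy at least $(1-\eta)m$.*

Counting the outputs on a source with $2^{\lceil\sigma w\rceil}$ equally likely values shows that $(1-\eta)m\le\sigma w+O(1)$. In particular, $m\le w$ for large $w$.

Fix $k\ge2$ and $\varepsilon\in(0,1)$. Throughout this subsection, implied constants may depend on both. Set

$$
\eta=\varepsilon/7,\qquad r=k^2,\qquad \sigma=1/(8r^2),
$$

and let $q$ be the least power of two with $q\ge2r^2/\eta$.

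Let $\Gamma$ be a simple graph on a large vertex set $V$. By adding isolated vertices, which enlarges $V$ by at most a constant factor, assume that $n=|V|=2^\ell$ with $\ell=rb$ for an integer $b$. Identify $V$ with the polynomials of degree less than $r$ over the field $\mathbb F$ of order $2^b$. Fix $Y\subseteq\mathbb F$ with $|Y|=q$.

A *record* is a list of $\binom k2$ triples in $Y\times\mathbb F^2$. We identify records with strings of $w=\binom k2(2b+\log q)$ bits. For large $n$ we have $\ell/2\le w\le\ell$. Take $D$, $m$, and $\mathrm{Con}$ from Lemma 5.3.

A *round* is the following interaction between the agent and the environment. All random draws are fresh and uniform.

1. The environment draws $z\in\mathbb F$.
2. The agent commits to values $\chi_1,\dots,\chi_k\in\mathbb F$.
3. For each pair $1\le i<j\le k$ in turn, the agent names $(u,v)\in V^2$. The move is *legal* if $uv$ is an edge, $u(z)=\chi_i$, and $v(z)=\chi_j$. The environment then draws $y\in Y$ and appends $(y,u(y),v(y))$ to the record.
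4. If every move was legal, $X$ is the record. Otherwise $X$ is drawn from $\{0,1\}^w$. The environment draws $\zeta\in[D]$ and outputs $O=\mathrm{Con}(X,\zeta)$.

An agent that knows a clique can keep $z$ out of the output. The next lemma shows that, without a clique, the output is forced to be nearly as random as possible. The idea is that a concentrated record would confine the named vertices to a short list, on which evaluation at $z$ is injective.

**Lemma 5.4.** *For large $n$, the following hold.*

*(a) If $\Gamma$ has a $k$-clique, the agent has a deterministic strategy under which the record depends only on the draws $y$, and $O$ only on these draws and $\zeta$. Its commitment depends only on $z$, and each named pair only on $(i,j)$.*

*(b) If $\Gamma$ has no $k$-clique, then $H(O)\ge(1-4\eta)m$ under every strategy, including randomized and history-dependent ones.*

*Proof.* For (a), let $x_1,\dots,x_k$ be a clique. Commit to $\chi_i=x_i(z)$ and name $(x_i,x_j)$ at the pair $(i,j)$. All moves are legal, and the record does not involve $z$.

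For (b), fix a strategy and put $L=2^{b/(4r)}$. We first show that

$$
\Pr[X\in U]\le\eta\qquad\text{for every }U\subseteq\{0,1\}^w\text{ with }|U|\le L. \tag{5.2}
$$

Let $W\subseteq\mathbb F$ consist of the second and third entries of all triples in all records in $U$. Then $|W|\le rL$. Define

$$
\mathcal L=\{v\in V:\ v(y)\in W\text{ for at least }r\text{ points }y\in Y\}.
$$

This set depends only on $U$. A polynomial in $V$ is determined by its values at $r$ points, so

$$
|\mathcal L|\le(q|W|)^r\le(qr)^r2^{b/4}.
$$

Call $z$ *bad* if two distinct members of $\mathcal L$ agree at $z$. Distinct members of $V$ agree at fewer than $r$ points, so

$$
\Pr[z\text{ is bad}]\le r|\mathcal L|^22^{-b}=O(2^{-b/2}). \tag{5.3}
$$

Suppose that $z$ is not bad, all moves are legal, and all named vertices lie in $\mathcal L$. Every vertex named for the index $i$ takes the value $\chi_i$ at $z$, so these vertices all equal a single $x_i$. Legality then makes $x_ix_j$ an edge for all $i<j$. This is a $k$-clique, a contradiction.

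Consequently, if $X\in U$, one of three events occurs:

- The point $z$ is bad. This event is bounded in (5.3).
- Some move is illegal and the replacement string lies in $U$. This has probability at most $L2^{-w}=o(1)$.
- Some named vertex lies outside $\mathcal L$, and its value at the next draw $y$ lies in $W$.

At most $r$ vertices are named, and each $y$ is drawn after the corresponding vertices have been named. By the definition of $\mathcal L$, the third event therefore has probability at most $r\cdot r/q\le\eta/2$. This proves (5.2) for large $n$, uniformly in $U$ and in the strategy.

Apply (5.2) to $U=\{x:\Pr[X=x]\ge1/L\}$, which has at most $L$ elements. Conditioning on $X\notin U$ changes the law of $X$ by at most $\eta$ in total variation. The conditional law has min-entropy at least

$$
\log L-1=\frac b{4r}-1\ge\frac b{8r}\ge\sigma w.
$$

By Lemma 5.3, the law of $O$ is within $2\eta$ of a law with entropy at least $(1-\eta)m$. Inequality (3.2) gives $H(O)\ge(1-3\eta)m-1\ge(1-4\eta)m$. ∎

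The output of one round is short compared with the workspace the round uses. We next run several rounds in the same workspace, until the stored outputs make up almost all of the state.

**Proposition 5.5.** *There are constants $B=B(k,\varepsilon)$ and $C_\varepsilon$, the latter independent of $k$, such that for large $n$ each of the following MDPs can be built from $\Gamma$ in time $O(n^{C_\varepsilon})$.*

*(i) For any given integer $\bar\tau\in[B,n]$, an MDP with $\tau\le\bar\tau$ that satisfies $H_{\min}\le B+B(\log N)/\bar\tau$ if $\Gamma$ has a $k$-clique.*

*(ii) An MDP with two actions that satisfies $H_{\min}\le B$ if $\Gamma$ has a $k$-clique.*

*Both MDPs have positive transition probabilities and $N\ge n$ states. Both satisfy $H_{\min}\ge(1-\varepsilon)\log N$ if $\Gamma$ has no $k$-clique.*

*Proof.* Put $R=\lceil5\ell/(\eta m)\rceil$. Since $m=\Omega(\ell)$, we have $R=O(1)$.

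**Construction.** Define a layered process that plays $R$ rounds. Each round takes $\binom k2+3$ steps, so the depth is $T=R\big(\binom k2+3\big)=O(1)$. A state consists of the layer number, the outputs of the completed rounds, and a workspace. The workspace holds the current $z$, the commitment, the partial record, and one bit indicating an illegal move. It is erased at the end of each round. The last layer is the set $\{0,1\}^{Rm}$ of all output sequences $(O_1,\dots,O_R)$.

For (i), actions are strings of $2\ell$ bits. An action is read as a pair of vertices, is truncated to a commitment, or is ignored, as the step requires. We restart with parameter $\bar\tau$.

For (ii), replace each step by $2\ell$ steps with binary actions. The first $2\ell-1$ of these append a bit to a buffer. The last executes the completed action and clears the buffer. The depth becomes $2\ell T$, and the number of states grows by a factor of at most $n^2$. We restart with parameter $n$.

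**Size.** The workspace takes $(k+1)b+w+1\le2\ell$ bits. In both versions, for large $n$,

$$
\ell\le Rm\le\log N\le Rm+5\ell\le(1+\eta)Rm. \tag{5.4}
$$

Since $Rm\le5\ell/\eta+\ell$, we have $N\le n^{5/\eta+6}$. Each transition probability is found by enumerating at most $Dn$ outcomes of the environment's draws, each in time polynomial in $\ell$. The exponent of the running time thus depends only on $\varepsilon$. Positivity and the mixing bound follow from Lemma 5.1.

**Graphs with a clique.** Using the strategy of Lemma 5.4(a) in every round is a stationary policy $\pi$. All the draws $y$ and $\zeta$ together have entropy at most $h_0=R\log(Dq^r)=O(1)$. The final state is a function of these draws. Every earlier state is a function of these draws and the current $z$. Hence the last layer has entropy at most $h_0$, and every other layer has entropy at most $h_0+b$.

In version (i), equation (5.1) gives

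$$
H(d_\pi)\le\log(T+1)+h_0+Tb/\bar\tau+o(1).
$$

Since $b\le\log N$, this is the claimed bound once $B$ is large enough.

In version (ii), the layers before the last have total weight $O(\ell/n)$, and $\log N=O(\ell)$. Their contribution to (5.1) is therefore $o(1)$, as is $H(\omega)$. Thus $H(d_\pi)\le h_0+o(1)\le B$.

**Graphs without a clique.** Fix any policy. Conditionally on any values of $O_1,\dots,O_{i-1}$, it defines a strategy for round $i$. Lemma 5.4(b) and the chain rule give

$$
H(O_1,\dots,O_R)=\sum_{i=1}^RH(O_i\,|\,O_1,\dots,O_{i-1})\ge(1-4\eta)Rm.
$$

Take $B\ge T/\eta$. In both versions the last layer then has weight at least $1-\eta$. By (5.1) and (5.4),

$$
H(d_\pi)\ge\frac{(1-\eta)(1-4\eta)}{1+\eta}\log N-o(1)\ge(1-7\eta)\log N=(1-\varepsilon)\log N. \qquad ∎
$$

### 5.4. Optimality of the Approximation Ratio

We use the following standard hypothesis. It is a version of FPT ≠ W[1], and it follows from ETH (see [6]).

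**Assumption 5.6.** For every constant $C$ there is a fixed $k$ such that no algorithm decides in time $O(n^C)$ whether an $n$-vertex graph has a $k$-clique.

Both theorems below rest on the fact that the exponent in Proposition 5.5 does not depend on $k$.

**Theorem 5.7.** *Let Assumption 5.6 hold, fix $\kappa\ge0$, and let $\alpha$ be nondecreasing. Suppose a polynomial-time algorithm returns, for every MDP satisfying Assumption 2.1, a number $\widehat H$ with*

$$
\widehat H\le\kappa+H_{\min}\le\alpha(\tau)\,\widehat H.
$$

*Then $\alpha(\tau)=\Omega(\tau)$. The same holds for any polynomial-time algorithm that approximates $M_\kappa$ within a factor $\alpha(\tau)$.*

*Proof.* Compose the algorithm with Proposition 5.5(i), taking $\varepsilon=1/2$. The composition runs in time $O(n^C)$, where $C$ depends on neither $k$ nor $\bar\tau$. Choose $k$ for this $C$ as in Assumption 5.6, and let $B=B(k,1/2)$.

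Suppose that $\alpha(\bar\tau)\le\bar\tau/(8B)$ for some integer $\bar\tau\ge B$. Fix this $\bar\tau$ and let $n$ be large. If $\Gamma$ has a $k$-clique, then

$$
\widehat H\le\kappa+B+\frac{B\log N}{\bar\tau}\le\frac{2B\log N}{\bar\tau}.
$$

If it has none, then

$$
\widehat H\ge\frac{\log N}{2\alpha(\bar\tau)}\ge\frac{4B\log N}{\bar\tau}.
$$

With small graphs handled by exhaustive search, this decides $k$-clique in time $O(n^C)$, a contradiction. Hence $\alpha(\bar\tau)>\bar\tau/(8B)$ for every integer $\bar\tau\ge B$.

The constructed MDPs have unit costs, so $M_\kappa=1/(\kappa+H_{\min})$. The same argument therefore applies to $M_\kappa$. ∎

When the mixing time is unrestricted, the two cases can be pushed to opposite ends of the possible range.

**Theorem 5.8.** *Let Assumption 5.6 hold. Fix $\varepsilon\in(0,1)$ and any function $f(N)\to\infty$. No polynomial-time algorithm distinguishes, for all large $N$, between*

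$$
H_{\min}\le f(N)\qquad\text{and}\qquad H_{\min}\ge(1-\varepsilon)\log N.
$$

*This holds for MDPs with two actions and positive transition probabilities.*

*Proof.* Fix $k$ and apply Proposition 5.5(ii). Since $N\ge n$, we have $f(N)\ge B(k,\varepsilon)$ for large $n$. A distinguishing algorithm would therefore decide $k$-clique in time $O(n^C)$, with $C$ independent of $k$. This contradicts Assumption 5.6. ∎

By Proposition 4.2, $f$ cannot be replaced by a constant.

*Remark.* The estimate $\frac12\log N$, which ignores the model, has additive error at most $\frac12\log N$. Under Assumption 5.6, Theorem 5.8 shows that no polynomial-time algorithm improves the constant $\frac12$. It also shows that any polynomial-time rule that always returns an admissible $\kappa>-H_{\min}$ must return $\kappa>-f(N)$ on some arbitrarily large MDPs where every $\kappa>-(1-\varepsilon)\log N$ is admissible. The concave program of [19] for minimizing the OIR with a given $\kappa\ge0$ is unaffected.

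*Remark.* Rényi entropies of order $a>1$ behave differently. They satisfy $H_\infty\le H_a\le\frac a{a-1}H_\infty$, where $H_\infty(d)=-\log\max_sd(s)$. The minimum of $H_\infty(d_\pi)$ over policies is found by $N$ linear programs. Each fixed order above one therefore admits a constant-factor approximation regardless of the mixing time.

## 6. Conclusion

Under standard complexity assumptions, we have determined how well the minimum occupancy entropy of an ergodic MDP can be approximated in polynomial time. The optimal ratio has order $\tau$, and the optimal additive error has order $\tau\log|\mathcal A|$. Each is attained by a single linear program. Without a mixing bound, an MDP in which every policy has nearly maximal entropy cannot be efficiently distinguished from one with a policy of arbitrarily slowly growing entropy.

Two refinements remain open. The constant in the $\Omega(\tau)$ bound of Theorem 5.7 depends on the exponent of the algorithm's running time, and we do not know whether it can be made absolute. That theorem also uses polynomially many actions, so the optimal ratio as a function of $\tau$ for two actions is undetermined.

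## References

[1] S. Akshay, R. Goyal, A. Neeraje, and P. Srivastava, *Entropy objectives in Markov decision processes*, arXiv:2606.21726, 2026.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998).

[3] J. Cardinal, S. Fiorini, and G. Joret, *Minimum entropy orientations*, Oper. Res. Lett., 36 (2008).

[4] J. Cardinal, S. Fiorini, and G. Joret, *Tight results on minimum entropy set cover*, Algorithmica, 51 (2008).

[5] A. Charnes and W. W. Cooper, *Programming with linear fractional functionals*, Naval Res. Logist. Quart., 9 (1962).

[6] J. Chen, X. Huang, I. A. Kanj, and G. Xia, *Strong computational lower bounds via parameterized complexity*, J. Comput. System Sci., 72 (2006).

[7] J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta, and G. Zbaganu, *Relative entropy under mappings by stochastic matrices*, Linear Algebra Appl., 179 (1993).

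[8] Z. Dvir and R. Raz, *Analyzing linear mergers*, Random Structures Algorithms, 32 (2008).

[9] V. Guruswami, B. Lin, X. Ren, and X. Zheng, *On the approximability of parameterized minimum monotone satisfying assignment*, arXiv:2607.06852, 2026.

[10] E. Halperin and R. M. Karp, *The minimum-entropy set cover problem*, Theoret. Comput. Sci., 348 (2005).

[11] E. Hazan, S. M. Kakade, K. Singh, and A. Van Soest, *Provably efficient maximum entropy exploration*, in ICML, 2019.

[12] D. Jarne Ornia, G. Delimpaltadakis, J. Kober, and J. Alonso-Mora, *Predictable reinforcement learning dynamics through entropy rate minimization*, arXiv:2311.18703, 2023.

[13] M. Kovačević, I. Stanojević, and V. Šenk, *On the hardness of entropy minimization and related problems*, arXiv:1207.1238, 2012.

[14] S. Krishna, D. Latha, D. Reji, and A. Trivedi, *Stochastic games with distributional entropy objectives*, arXiv:2611.18470, 2026.

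[15] D. Marx, *Completely inapproximable monotone and antimonotone parameterized problems*, J. Comput. System Sci., 79 (2013).

[16] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Wiley, 1994.

[17] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998).

[18] R. Raz, *Extractors with weak random seeds*, in STOC, 2005.

[19] W. A. Suttle, A. Koppel, and J. Liu, *Occupancy information ratio: Infinite-horizon, information-directed, parameterized policy search*, arXiv:2201.08832, 2022.

[20] D. Zuckerman, *Linear degree extractors and the inapproximability of Max Clique and Chromatic Number*, Theory Comput., 3 (2007), pp. 103–128.
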